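# Real-Time Factor Recovery in the Locally Stationary Wavelet Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the factors of a locally stationary wavelet factor model can be recovered at the date when they occur, from $N$ series of length $T$. With the Haar wavelet they can. With any other Daubechies wavelet, at every scale except possibly the finest, and with loadings that drift smoothly in new directions, they can if and only if $N/T^2\to\infty$. Below this threshold no estimator asymptotically explains more than a fraction $4^{1-p}$ of the current common component, where $p$ is the number of vanishing moments. Above it, the drift of the loadings reveals the missing part. We compute the limiting mean squared error at the threshold and construct an estimator that attains it without knowing the loadings.

## 1 Introduction

Large panels are often collected in order to learn what is happening now. Factor models serve this purpose because an average over many series removes idiosyncratic noise. This remains true when the loadings change smoothly through time (Motta, Hafner, & von Sachs, 2011; Su & Wang, 2017).

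Lafontaine (2022) places the factor structure on the random amplitudes of a locally stationary wavelet process (Nason, von Sachs, & Kroisandt, 2000; Park, Eckley, & Ombao, 2014). He works with $N=O(T^\nu)$, $\nu<1$, and notes two difficulties: non-decimated wavelets are redundant, and coefficients near the end of the sample require future data. Are the most recent factors then merely awkward to estimate, or is the information absent from the data?

A wavelet process is a sum of time-varying moving averages (Triantafyllopoulos & Nason, 2008), so this is a question of invertibility (Hallin, 1986). For stationary models it is well understood. Zeros of the filter inside the unit disc make the shocks non-fundamental (Lippi & Reichlin, 1994). The resulting loss can be measured (Forni, Gambetti, & Sala, 2019), and future data can remove it (Chahrour & Jurado, 2022). Large panels generically escape the problem, because different series have different zeros (Anderson & Deistler, 2008; Forni, Giannone, Lippi, & Reichlin, 2009). In a wavelet factor model, however, all series share the same filter. The general one-sided theory of Gersing (2024) then recovers the Wold innovations, which differ from the factors.

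In this paper we show that non-stationarity removes this obstruction, and we determine exactly when. A drifting loading supplies a second filter, the derivative of the wavelet filter, with signal-to-noise ratio of order $N/T^2$. An arithmetic argument shows that the two filters have no common zero in the disc. We obtain a finite-sample lower bound, the exact limiting risk, and a feasible estimator attaining it. We also show that drift separates scales that share one loading, at the thresholds $N\asymp T^2,T^4,\dots$

Some ingredients have precedents. Expanding a time-varying channel into fixed channels, and using its variation as a source of diversity, are ideas from communications (Bello, 1963; Giannakis & Tepedelenlioğlu, 1998; Sayeed & Aazhang, 1999). Unstable loadings are known to create additional principal components (Breitung & Eickmeier, 2011). Stationary approximations are known to deteriorate with the dimension (Bodelet, La Vecchia, Lederer, & Chén, 2026). To our knowledge the threshold, the limiting risk and its attainment are new.

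Section 2 describes the wavelet filters and section 3 the model. Section 4 constructs the estimator, section 5 states the results, section 6 works out an example and section 7 concludes. All proofs are in the appendices.

**Notations.** $A'$ is the transpose, $A^*$ the conjugate transpose, and $\preceq$ the order of symmetric matrices. The symbol $\|\cdot\|$ denotes the Euclidean, $\ell^2$ or operator norm. Limits are taken as $T\to\infty$, with $N\ge T^\nu$ for some $\nu>0$.

## 2 Wavelet Filters

Fix $p\ge1$ and let

$$P(x)=\sum_{n=0}^{p-1}\binom{p-1+n}{n}x^n,\qquad x(w)=\frac{2-w-w^{-1}}4 .$$

A *Daubechies filter* is a real polynomial $h$ of degree $2p-1$ with $h(1)=\sqrt2$ and

$$h(w)h(1/w)=2(1-x(w))^pP(x(w)).\tag{2.1}$$

Every solution is allowed, including the extremal phase and least asymmetric ones (Daubechies, 1992). The case $p=1$ is Haar. Put $g(w)=w^{2p-1}h(-1/w)$ and, for scales $j\le-1$,

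$$\psi_j(w)=g\big(w^{2^{|j|-1}}\big)\prod_{l=0}^{|j|-2}h\big(w^{2^l}\big)=\sum_{n=0}^{L_j}\psi_{j,n}w^n,\qquad \dot\psi_j(w)=\sum_n n\psi_{j,n}w^n.\tag{2.2}$$

Here $L_j=(2^{|j|}-1)(2p-1)$, $\psi_{j,0}\psi_{j,L_j}\ne0$ and $\sum_n\psi_{j,n}^2=1$. The non-decimated wavelets are $\psi_{j,k}(t)=\psi_{j,t-k}$. The autocorrelation wavelets are $\Psi_j(\tau)=\sum_n\psi_{j,n}\psi_{j,n+\tau}$. They are linearly independent because the $L_j$ are distinct.

Let $Z_j$ be the set of zeros of $\psi_j$ in the open unit disc, and let $n_h$ be the number of zeros of $h$ there. Define the space of real *hidden sequences*

$$\mathcal H_j=\Big\{\phi\in\ell^2(\mathbb N_0):\ \sum_n\psi_{j,n}\phi_{s+n}=0\ \text{ for all }s\ge0\Big\}.$$

Read backwards from $T$, these are the patterns of amplitudes that leave no trace up to time $T$. The zeros in $Z_j$ are simple (Lemma 4), so the complexification of $\mathcal H_j$ has the basis $(a^n)_{n\ge0}$, $a\in Z_j$. For a delay $d\ge0$ put

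$$v_{j,d}=\sup_{\phi\in\mathcal H_j}\{2\phi_d-\|\phi\|^2\}.$$

This is the squared norm of the projection of the $d$-th unit sequence on $\mathcal H_j$.

**Remark.** We date a wavelet by the first observation it affects. The convention $\psi_{j,k-t}$ is also covered: up to signs and a relabelling of $k$, it replaces $h$ by its reversal, which again solves (2.1).

## 3 Wavelet Factor Model

Let $\mathcal J$ be a finite set of scales, with $K_j$ factors at scale $j$ and $K=\sum_jK_j$. We observe the $N$-vectors

$$X_t=\sum_{j\in\mathcal J}\sum_{k\le T}C_{j,k}\,\psi_{j,k}(t)+e_t,\qquad C_{j,k}=\Lambda_j(k/T)F_{j,k},\qquad t=1,\dots,T.\tag{3.1}$$

The loadings are non-random and defined for $z\le1$. Stack the $F_{j,k}$ into $F_k\in\mathbb R^K$, and the $\Lambda_j(z)/\sqrt N$ into the $N\times K$ matrix $\lambda(z)$. A subscript $j$ on a stacked object selects the block of scale $j$.

Our target is the common component $C_{j,T-d}$, which is free of rotational indeterminacy. The delay $d$ is fixed, and $d=0$ is real time. The wavelet, $\mathcal J$ and the $K_j$ are known.

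**Remark.** Lafontaine (2022) writes one factor vector for all scales. By his Lemma 2, the covariance between common components at different pairs $(j,k)$ is minus the covariance between the corresponding errors. The latter is bounded in operator norm, whereas pervasive components have variance of order $N$. These components are therefore asymptotically uncorrelated, and our formulation makes this exact.

### 3.1 Assumptions

#### 3.1.1 Assumption F - Factors

The $F_k$ are independent $N(0,I_K)$ vectors.

#### 3.1.2 Assumptions L - Factor Loadings

**L1.** $\|\lambda(z)-\lambda(\tilde z)\|\le\ell|z-\tilde z|$. The matrix $\lambda_0=\lambda(1)$ satisfies $\lambda_0'\lambda_0\to\Sigma$, which is positive definite with diagonal blocks $\Sigma_j$.

**L2.** For some matrix $\lambda_1$, $\|\lambda(1-x)-\lambda_0-x\lambda_1\|\le\ell_2x^2$ for $x\ge0$. The Gram matrix of $[\lambda_0,\lambda_1]$ has a positive definite limit $G$.

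#### 3.1.3 Assumptions E - Idiosyncratic errors

Throughout, $(e_1',\dots,e_T')'$ is centred Gaussian with covariance $\Omega$ and is independent of the factors.

**E1.** $\|\Omega\|\le\bar\sigma^2$, and $\operatorname{Cov}(e_s,e_t)=0$ when $|s-t|>\sqrt T$.

**E2.** $\Omega\succeq\underline\sigma^2\,(\Psi_j(s-t))_{s,t}\otimes I_N$ for every $j\in\mathcal J$, with $\underline\sigma>0$.

**E3.** $\Omega=\sigma^2I$, with $\sigma>0$.

All constants are independent of $N$ and $T$. Assumption L1 makes the factors pervasive. Assumption L2 says that the loadings move out of the space they currently span. If $P_0$ is the projection on the columns of $\lambda_0$, the speed of this motion is measured by the positive definite matrix

$$\Gamma=\lim\lambda_1'(I-P_0)\lambda_1 .$$

Assumptions E1 and E2 allow serial and cross-sectional dependence. They hold for wavelet errors $e_t=\sum_{j,k}\varepsilon_{j,k}\psi_{j,k}(t)$ on a finite set of scales containing $\mathcal J$, if the $\varepsilon_{j,k}$ are independent with covariance eigenvalues bounded away from $0$ and $\infty$. Assumption E3 implies both.

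## 4 Estimation

The least-squares formula of Lafontaine (2022) cannot serve here, and we do not use the consistency statements made for it. Even with one scale, known constant loadings and no noise, it returns a multiple of $\sum_\tau\Psi_j(\tau)F_{j,k+\tau}$.

Count time backwards by $s=T-t$. Let $D_n=\operatorname{diag}(\psi_{j,n}I_{K_j})$, $\theta_j=\sum_nn\psi_{j,n}^2$ and $\Theta=\operatorname{diag}(\theta_jI_{K_j})$. Define

$$y_s=\sum_nD_nF_{T-s-n},\qquad \dot y_s=\sum_nnD_nF_{T-s-n},\qquad \tilde y_s=\dot y_s-\Theta y_s .$$

Then $\mathrm E[y_sy_s']=I$ and $\mathrm E[\tilde y_sy_s']=0$. Under L2, the common part of $X_{T-s}/\sqrt N$ is approximately $\lambda_0y_s+T^{-1}\lambda_1(sy_s+\dot y_s)$.

The new information is $\dot y_s$. Its coefficient $1/T$ is much smaller than the error in our estimate of $\lambda_0$. We handle this by holding the estimated directions fixed over a short window. Their error then acts through a constant matrix, which a regression removes.

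Take $M=\lfloor T^{4/5}\rfloor$, $m=\lfloor T^{2/5}\rfloor$ and $q=\lfloor\log T\rfloor$.

### 4.1 Loadings and their drift

Let $W_0$ contain the first $K$ left singular vectors of $[X_{T-s}]_{M\le s<2M}$, let $W_1$ contain the next $K$, and put $W=[W_0,W_1]$. For $0\le s<m$ define

$$u_s=W_0'X_{T-s}/\sqrt N,\qquad \tilde u_s=T\,W_1'X_{T-s}/\sqrt N .$$

Let $\hat\zeta_s$ be the least-squares residual of $\tilde u_s$ on $u_s$ and $(s/m)u_s$. In the sample moments below, both time indices are restricted to $\{0,\dots,m-1\}$.

With $A=\big(\sum_\tau\Psi_j(\tau)\Psi_l(\tau)\big)_{j,l\in\mathcal J}$, form the corrected spectrum estimate, as in Nason et al. (2000):

$$\hat S_j=\sum_{l\in\mathcal J}(A^{-1})_{j,l}\sum_\tau\Psi_l(\tau)\,\frac1m\sum_su_{s+\tau}u_s'.$$

The columns of $\hat B_{0,j}$ are the $K_j$ leading unit eigenvectors of $\hat S_j$, multiplied by the square roots of their eigenvalues. Join these blocks into $\hat B_0$ and set $\hat y_s=\hat B_0^{-1}u_s$.

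Next let $\pi_j(\tau)=\sum_n(n+\tau-\theta_j)\psi_{j,n+\tau}\psi_{j,n}$. It is not identically zero, since $\pi_j(\tau)-\pi_j(-\tau)=\tau\Psi_j(\tau)$. Define the blocks of $\hat B_1$ and a noise level by

$$\hat B_{1,j}=\frac{\sum_\tau\pi_j(\tau)\,m^{-1}\sum_s\hat\zeta_s\hat y_{j,s+\tau}'}{\sum_\tau\pi_j(\tau)^2},\qquad \hat\beta=\frac{T^2}{N^2}\|(I-WW')X_T\|^2 .$$

### 4.2 Common components

For a $K\times K$ matrix $B$ and $\beta\ge0$, consider the auxiliary observations

$$y_s+q^{-1/2}\xi_s,\qquad B\tilde y_s+(\beta+q^{-1})^{1/2}\tilde\xi_s,\qquad 0\le s<q,\tag{4.1}$$

where $\xi_s,\tilde\xi_s$ are independent standard Gaussian noises. The conditional expectation of $F_{T-d}$ given (4.1) is a known linear map $\Phi_{B,\beta}$ of these observations. Denote its error covariance by $V^{(q)}(B,\beta)$. Our estimator is

$$\hat F=\Phi_{\hat B_1,\hat\beta}\big((\hat y_s,\hat\zeta_s)_{s<q}\big),\qquad \hat C_j=\sqrt N\,W_0\hat B_{0,j}\hat F_j.\tag{4.2}$$

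The *short* estimator $\bar C_j$ ignores the drift and uses $\hat B_1=0$, $\hat\zeta_s=0$, $\hat\beta=0$. Either estimator is set to zero if it is undefined or if its norm exceeds $T\sqrt N$.

## 5 Asymptotic theory

The risk of an estimator $\tilde C$ is $R_{j,d}(\tilde C)=N^{-1}\mathrm E\|\tilde C-C_{j,T-d}\|^2$. The *oracle risk* $R^*_{j,d}$ is its infimum over all functions of the sample, including those that use the true loadings and $\Omega$.

**Theorem 1.** *Under assumptions F, L1 and E2, for all $N$, $T$ and $d$,*

$$R^*_{j,d}\ \ge\ \frac{v_{j,d}}{1+c_j\ell^2N/(\underline\sigma^2T^2)}\cdot\frac{\mathrm E\|C_{j,T-d}\|^2}{N},$$

*where $c_j$ depends only on $\psi_j$. Moreover,*

$$\sum_{d\ge0}v_{j,d}=|Z_j|=2^{|j|-1}(p-1)-n_h .$$

*If $Z_j\neq\emptyset$, every $v_{j,d}$ is positive. This is the case when $p\ge2$ and $j\le-2$, and then $v_{j,0}\ge1-4^{1-p}$.*

*Proof.* See Appendix C. □

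When $N=o(T^2)$, a wavelet with four vanishing moments thus hides more than 98% of the current component at these scales. No choice of phase avoids the loss, because moving a zero of $h$ out of the disc moves a zero of $g$ into it. The next theorem shows that the bound is attained.

**Theorem 2.** *Under assumptions F, L1 and E1, $\limsup R_{j,d}(\bar C_j)\le v_{j,d}\operatorname{tr}\Sigma_j$. If also E2 holds and $N/T^2\to0$, then*

$$\lim R_{j,d}(\bar C_j)=\lim R^*_{j,d}=v_{j,d}\operatorname{tr}\Sigma_j .$$

*Proof.* See Appendix C. □

For Haar, $v_{j,d}=0$ and the short estimator is consistent in real time. For the other wavelets $v_{j,d}$ tends to zero geometrically in $d$. Under L1, therefore, redundancy does not prevent recovery if one can wait.

To describe the transition, let $j(i)$ be the scale of factor $i\in\{1,\dots,K\}$. On the pairs $(i,a)$ with $a\in Z_{j(i)}$, define

$$\Pi(\gamma)_{(i,a),(l,b)}=\frac{\mathbf 1_{i=l}+\gamma\,\Gamma_{il}\,\overline{\dot\psi_{j(i)}(a)}\,\dot\psi_{j(l)}(b)}{1-\bar ab},\qquad (J_d)_{l,(i,a)}=\mathbf 1_{i=l}\,a^d .$$

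Let $V_d(\gamma)=J_d\Pi(\gamma)^{-1}J_d^*$. This is a $K\times K$ matrix, taken to be zero if there are no such pairs.

**Theorem 3.** *Under assumptions F, L1, L2 and E3, if $N/(\sigma^2T^2)\to\gamma\in(0,\infty)$, then*

$$\lim R_{j,d}(\hat C_j)=\lim R^*_{j,d}=\operatorname{tr}\big(\Sigma_j\,[V_d(\gamma)]_{jj}\big).$$

*Proof.* See Appendix C. □

Not knowing the loadings thus costs nothing in the limit, although their dimension is of order $T^2$.

**Theorem 4.** *Under assumptions F, L1, L2, E1 and E2, if $N/T^2\to\infty$ then $R_{j,d}(\hat C_j)\to0$. When $Z_j\ne\emptyset$, a mean-square consistent estimator of $C_{j,T-d}/\sqrt N$ exists if and only if $N/T^2\to\infty$.*

*Proof.* See Appendix C. □

**Remark.** The result depends on the loading being attached to the location $k$, as it is in a wavelet process. If $\Lambda_j(k/T)$ is replaced by $\Lambda_j(t/T)$ in the equation for $X_t$, hidden sequences leave no trace at all. The proof of Theorem 1 then gives the fraction $v_{j,d}$ for every $N$. The two models have the same evolutionary wavelet spectrum, so this spectrum does not determine whether the factors can be recovered.

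Finally, we drop L1 and let all scales share one loading, so that redundancy does matter. Our last result concerns the oracle in the middle of the sample.

**Theorem 5.** *Assume F and E3. Let $K_j=1$ and $\Lambda_j(z)=\sqrt N\mu(z)$ for all $j\in\mathcal J$, and put $k_T=\lfloor T/2\rfloor$. Suppose that, for an integer $r\ge0$,*

$$\Big\|\mu(k_T/T-x)-\sum_{l=0}^rx^l\mu_l\Big\|\le\ell|x|^{r+1}\qquad(|x|\le1/4),$$

*where the Gram matrix of $\mu_0,\dots,\mu_r$ has eigenvalues bounded away from $0$ and $\infty$. If $N/T^{2r}\to\infty$ and $N/T^{2r+2}\to0$, then*

$$\sum_{j\in\mathcal J}\operatorname{Var}(F_{j,k_T}\mid X_1,\dots,X_T)\to\max(|\mathcal J|-r-1,\,0).$$

*Proof.* See Appendix C. □

Each factor $T^2$ in the size of the panel thus removes one unit of redundancy.

## 6 Example

Take $p=2$, $\alpha=2-\sqrt3$ and the extremal phase filter $h(w)=(1+w)^2(1-\alpha w)/(4\sqrt\alpha)$. Then

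$$\psi_{-1}(w)=\frac{(w-1)^2(w+\alpha)}{4\sqrt\alpha}.$$

Hence $Z_{-1}=\{-\alpha\}$. Since $(1+\alpha)^2=6\alpha$, we have $\dot\psi_{-1}(-\alpha)^2=9\alpha^3/4$.

Consider one factor at this scale, with $\lambda(z)$ a unit vector rotating in a plane at angular speed $\vartheta\neq0$. Then $\Gamma=\vartheta^2$, and the limiting risk is

$$\frac{(1-\alpha^2)\alpha^{2d}}{1+\frac94\alpha^3\gamma\vartheta^2}.$$

| $\gamma\vartheta^2$ | 0 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|
| $d=0$ | 0.928 | 0.648 | 0.174 | 0.021 | 0 |
| $d=1$ | 0.067 | 0.047 | 0.013 | 0.002 | 0 |

## 7 Conclusion

In panels of ordinary size, the current factors of a smooth-wavelet model are largely absent from the data. Drifting loadings restore them once $N$ exceeds $T^2$ in order of magnitude. The information sits in the additional principal components that the drift creates, and it can be used as efficiently as if the loadings were known.

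The lower bounds use Gaussianity, and the exact value at the threshold uses white errors. Theorem 5 assumes known loadings, and we have not constructed a feasible version of it. The tuning sequences in section 4 were chosen for the proofs, and their finite-sample performance has not been studied.

## Appendix A Derivation of estimators

We use stochastic domination in the sense of Erdős, Knowles and Yau (2013). Write $Y=\tilde O(b_T)$ if, for all $c,D>0$, $\mathbb P(\|Y\|>T^cb_T)\le T^{-D}$ for large $T$. Such bounds can be added and multiplied. They absorb powers of $q$ and survive union bounds over time indices. Two standard Gaussian facts are used.

- A polynomial of degree at most two in Gaussian variables is $\tilde O$ of its $L^2$ norm, by hypercontractivity (Janson, 1997).
- Under E1, a matrix formed from $M$ of the vectors $e_t$ has operator norm $\tilde O(\sqrt N+\sqrt M)$, by a union bound over nets of the two unit spheres.

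*Case (a)* means that F, L1 and E1 hold. *Case (b)* adds L2 and $\liminf N/T^2>0$. Put $\delta=T^{-1/5}$ and $\epsilon=\delta+N^{-1/2}$. The quantities $M/T$, $m^{-1/2}$ and $m^2/T$ are all of order $\delta$, and in case (b) so is $\epsilon$. In the two cases respectively, (3.1) gives

$$N^{-1/2}(X_{T-s}-e_{T-s})=\lambda_0y_s+\tilde O\big((s+1)/T\big),\tag{A.1}$$

$$N^{-1/2}(X_{T-s}-e_{T-s})=\lambda_0y_s+T^{-1}\lambda_1(sy_s+\dot y_s)+\tilde O\big((s+1)^2/T^2\big).\tag{A.2}$$

Let $B_0=W_0'\lambda_0$ and $B_1=W_1'\lambda_1$.

**Lemma 1.** *In case (a), $W_0W_0'=P_0+\tilde O(\epsilon)$ and $B_0^{-1}=\tilde O(1)$. In case (b), also $W_1'\lambda_0=\tilde O(\delta)$ and $B_1'B_1=\lambda_1'(I-P_0)\lambda_1+\tilde O(\delta)$.*

*Proof.* Suppose $\mathbb X=\mathbb S+\mathbb D$ with $\operatorname{rank}\mathbb S\le k$, and let $Q$ project on the first $k$ left singular vectors of $\mathbb X$. Then $\|(I-Q)\mathbb X\|\le\|\mathbb D\|$, so

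$$\|(I-Q)\mathbb S\|\le2\|\mathbb D\|.\tag{A.3}$$

Take $\mathbb X=(NM)^{-1/2}[X_{T-s}]_{M\le s<2M}$. Let $\mathbb Y$ have columns $M^{-1/2}(y_s',(s/M)y_s')'$, and let $\mathbb Y_0$ be its upper half. Since $y_s$ is a finite moving average,

$$\mathbb Y\mathbb Y'=\begin{pmatrix}1&3/2\\3/2&7/3\end{pmatrix}\otimes I_K+\tilde O(M^{-1/2}).$$

Thus $\mathbb Y$ and $\mathbb Y_0$ have right inverses that are $\tilde O(1)$.

By (A.1), $\mathbb X=\lambda_0\mathbb Y_0+\tilde O(\epsilon)$, and (A.3) gives $(I-W_0W_0')\lambda_0=\tilde O(\epsilon)$. The projections $W_0W_0'$ and $P_0$ have equal rank, so they differ by $\tilde O(\epsilon)$. Hence $B_0'B_0=\lambda_0'\lambda_0+\tilde O(\epsilon)$ and $W_1'\lambda_0=\tilde O(\epsilon)$.

In case (b), $M^{-1/2}+N^{-1/2}=O(\delta^2)$, so (A.2) gives $\mathbb X=[\lambda_0,(M/T)\lambda_1]\mathbb Y+\tilde O(\delta^2)$. By (A.3), $(I-WW')\lambda_1=\tilde O(\delta)$. It remains to write $B_1'B_1=\lambda_1'(WW'-W_0W_0')\lambda_1$. □

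The matrix $W$ depends only on variables dated $T-M$ or earlier. For large $T$, F and E1 make it independent of $F_{T-d}$ and of all factors and errors entering the last $m$ observations, taken jointly. In particular $W'e_{T-s}=\tilde O(1)$ for $s<m$. Define

$$\eta_s=TW_1'e_{T-s}/\sqrt N,\qquad \zeta_s=B_1\tilde y_s+\eta_s,\qquad \beta_T=T^2N^{-2}\,\mathrm E\|e_T\|^2 .$$

**Lemma 2.** *In case (a) there is a random orthogonal matrix $U=\operatorname{diag}(U_j)$ such that, for $s<m$,*

$$\hat B_0=B_0U+\tilde O(\epsilon),\qquad \hat y_s=U'y_s+\tilde O(\epsilon).$$

*In case (b), also $\hat\zeta_s=\zeta_s+\tilde O(\delta)$, $\hat B_1=B_1U+\tilde O(\delta)$ and $\hat\beta=\beta_T+\tilde O(\delta)$.*

*Proof.* Given $W$, the processes $y$ and, in case (b), $\zeta$ are jointly Gaussian, with a covariance matrix bounded in operator norm. Their sample covariances at fixed lags, with bounded weights, therefore differ from their conditional means by $\tilde O(m^{-1/2})$.

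*Loadings.* By (A.1),

$$u_s=B_0y_s+\tilde O(m/T+N^{-1/2}).\tag{A.4}$$

So $m^{-1}\sum_su_{s+\tau}u_s'=\sum_j\Psi_j(\tau)B_{0,j}B_{0,j}'+\tilde O(\epsilon)$, and $\hat S_j=B_{0,j}B_{0,j}'+\tilde O(\epsilon)$.

Write $b=B_{0,j}$ and $\hat b=\hat B_{0,j}$. Weyl's inequality gives $\hat b\hat b'=bb'+\tilde O(\epsilon)$. For $Q=(b'b)^{-1}b'\hat b$ it follows that $QQ'=I+\tilde O(\epsilon)$ and $\hat bQ'=b+\tilde O(\epsilon)$. Let $U_j$ be the orthogonal polar factor of $Q$. Then $\hat b=bU_j+\tilde O(\epsilon)$, and (A.4) gives the claim for $\hat y_s$.

*Residuals.* In case (b), put $R=W_1'\lambda_0B_0^{-1}=\tilde O(\delta)$. The matrix $W_1'-RW_0'$ annihilates $\lambda_0$ exactly. Applying $T(W_1'-RW_0')$ to (A.2) gives

$$\tilde u_s-TRu_s=B(sy_s+\Theta y_s+\tilde y_s)+\eta_s+\tilde O(\delta),$$

where $B=(W_1'-RW_0')\lambda_1=B_1+\tilde O(\delta)$. Since $N^{-1/2}=O(1/T)$, (A.4) gives

$$sy_s+\Theta y_s=(sI+\Theta)B_0^{-1}u_s+\tilde O(m^2/T).$$

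Thus $\tilde u_s$ equals $\zeta_s+\tilde O(\delta)$ plus a linear function of the regressors with coefficients not depending on $s$. That linear function does not affect the residuals.

The regressors are $\tilde O(1)$, and their normalized Gram matrix is

$$\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\otimes B_0B_0'+\tilde O(\delta).$$

Their sample cross-moments with $\zeta_s+\tilde O(\delta)$ are $\tilde O(\delta)$, because $\mathrm E[\zeta_sy_s'\mid W]=0$. Hence $\hat\zeta_s=\zeta_s+\tilde O(\delta)$.

*Drift and noise.* The identity $\mathrm E[\zeta_sy_{j,s+\tau}'\mid W]=\pi_j(\tau)B_{1,j}$ now gives the claim for $\hat B_1$. Finally, $(I-WW')X_T/\sqrt N=e_T/\sqrt N+\tilde O(\delta)$, and $\|e_T\|^2/N$ has variance $O(1/N)$. As $T^2/N$ is bounded, the claim for $\hat\beta$ follows. □

**Lemma 3.** *In case (b), let $F^\circ=\Phi_{B_1,\beta_T}((y_s,\zeta_s)_{s<q})$. Then $\hat C_j/\sqrt N-\lambda_{0,j}F_j^\circ\to0$ in $L^2$. In case (a) the same holds for $\bar C_j$, with $F^\circ=\Phi_{0,0}((y_s,0)_{s<q})$.*

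*Proof.* Write (4.1) as $H_B\mathbb F$ plus noise of covariance $\Delta_\beta\succeq q^{-1}I$, where $\mathbb F$ stacks the factors. Then $\Phi_{B,\beta}$ consists of $K$ rows of $H_B'(H_BH_B'+\Delta_\beta)^{-1}$. On bounded sets, $B\mapsto H_B$ is bounded and Lipschitz uniformly in $q$. So $\Phi_{B,\beta}$ has norm $O(q)$ and Lipschitz constant $O(q^2)$ in $(B,\beta)$.

Every block-diagonal orthogonal $U$ commutes with $D_n$ and $\Theta$. Replacing $F_k$ by $U'F_k$ in (4.1) gives the deterministic identity

$$\Phi_{BU,\beta}\big((U'y_s,\zeta_s)_s\big)=U'\Phi_{B,\beta}\big((y_s,\zeta_s)_s\big).$$

Lemma 2 therefore yields $\hat F=U'F^\circ+\tilde O(\epsilon)$. By Lemma 1, $W_0\hat B_{0,j}\hat F_j=\lambda_{0,j}F_j^\circ+\tilde O(\epsilon)$.

The estimator is thus reset to zero with probability smaller than any power of $T^{-1}$. The difference in the statement is $\tilde O(\epsilon)$, and the truncation bounds its fourth moment by a power of $T$. Since $\epsilon$ decays polynomially, Cauchy–Schwarz on the exceptional event gives convergence in $L^2$. The argument for $\bar C_j$ is the same with $B=0$. □

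## Appendix B Technical Lemmas

**Lemma 4.** *The zeros in $Z_j$ are nonzero and simple, and $|Z_j|=2^{|j|-1}(p-1)-n_h$. If $p\ge2$ and $j\le-2$, then $\prod_{a\in Z_j}|a|^2\le4^{1-p}$.*

*Proof.* For $p=1$ all zeros lie on the unit circle, so let $p\ge2$. The polynomial $P$ is the Taylor polynomial of $(1-x)^{-p}$ of degree $p-1$. Expanding $1=(x+(1-x))^{2p-1}$ therefore shows that

$$(1-x)^pP(x)=\sum_{n=0}^{p-1}\binom{2p-1}{n}x^n(1-x)^{2p-1-n}.\tag{B.1}$$

Khanduja, Khassa and Laishram (2011) prove that $\sum_{i=0}^k\binom ni x^i$ is irreducible over $\mathbb Q$ whenever $2\le2k\le n<(k+1)^3$. Take $n=2p-1$ and $k=p-1$. By (B.1), if $x$ is a root of $P$ then $x/(1-x)$ has degree $p-1$ over $\mathbb Q$. Hence $P$ is irreducible.

*Simplicity.* Let $\mathcal Z=\{w:P(x(w))=0\}$. Since $P>0$ on $[0,1]$, this set consists of $p-1$ distinct pairs $\{w,1/w\}$ off the unit circle. By (2.1), the zeros of $h$ are $-1$ and one simple zero from each pair.

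For algebraic $w\ne0$ put $\operatorname{ht}(w)=\max_\varsigma\big|\log|\varsigma(w)|\big|$, the maximum being over automorphisms of $\overline{\mathbb Q}$. Then $\operatorname{ht}(\pm w^{\pm n})=n\operatorname{ht}(w)$ for $n\ge1$. For $w_1,w_2\in\mathcal Z$, irreducibility provides an automorphism taking $x(w_1)$ to $x(w_2)$, and so $w_1$ to $w_2^{\pm1}$. Thus $\operatorname{ht}$ takes a constant value $t_0>0$ on $\mathcal Z$.

Off the circle, the factor of (2.2) with argument $w^{2^l}$ has simple zeros, all with $\operatorname{ht}=2^{-l}t_0$. Different factors have different $l$, so they share no such zero. Also $\psi_j(0)\neq0$.

*Counting.* The polynomial $g$ has $p-1-n_h$ zeros in the disc. So $|Z_j|=2^{|j|-1}(p-1-n_h)+(2^{|j|-1}-1)n_h$, as claimed.

*The product.* Let $\alpha_h$ and $\alpha_g$ be the products of the moduli of the zeros of $h$ and of $g$ in the disc. For $j\le-2$,

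$$\prod_{a\in Z_j}|a|=\alpha_g\alpha_h^{|j|-1}\le\alpha_g\alpha_h .$$

The right side is the product of the moduli of the points of $\mathcal Z$ in the disc. At $0$, the polynomial $w^{p-1}P(x(w))$ has modulus $c=4^{1-p}\binom{2p-2}{p-1}\le1/2$. Jensen's formula and the identity $x(-w)=1-x(w)$ give

$$2\log\frac c{\alpha_g\alpha_h}=\frac1{2\pi}\int_0^{2\pi}\log\big[P(x)P(1-x)\big]_{x=\sin^2(\omega/2)}\,d\omega .$$

For $0\le x\le1/2$, (B.1) is a binomial probability of at least $1/2$, so $P(x)\ge c(1-x)^{1-p}$. The leading term of $P$ gives $P(1-x)\ge c\,4^{p-1}(1-x)^{p-1}$. By symmetry, $P(x)P(1-x)\ge c^24^{p-1}$ on $[0,1]$. Hence $(\alpha_g\alpha_h)^2\le4^{1-p}$. □

**Lemma 5.** *Let $Y=H\mathbb F+e$, where $\mathbb F\sim N(0,I)$ and $e\sim N(0,\Omega)$ are independent and $\Omega$ is positive definite. Then*

$$\operatorname{Var}(x'\mathbb F\mid Y)=\max_f\{2x'f-\|f\|^2-(Hf)'\Omega^{-1}Hf\}.$$

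*The maximizer satisfies $\|f\|\le2\|x\|$ and $(Hf)'\Omega^{-1}Hf\le\|x\|^2$.*

*Proof.* Both sides equal $x'(I+H'\Omega^{-1}H)^{-1}x$. The bounds hold because the maximum is nonnegative. □

We index test vectors backwards, so that $f_n\in\mathbb R^K$ corresponds to $F_{T-n}$. Any $f\in\ell^2(\mathbb N_0;\mathbb R^K)$ may be used, since coordinates entering neither the data nor the target only lower the objective. Define

$$(\mathcal Uf)_s=\sum_nD_nf_{s+n},\qquad(\mathcal Vf)_s=\sum_nnD_nf_{s+n},\qquad\mathcal H=\ker\mathcal U=\bigoplus_j\mathcal H_j^{K_j}.$$

At scale $j$, the operator $\mathcal V$ multiplies $(a^n)$ by $\dot\psi_j(a)$. Summing geometric series shows that $\Pi(\gamma)$ is the matrix, in the basis of these sequences, of the form

$$Q_\gamma(\phi)=\|\phi\|^2+\gamma\sum_{s\ge0}(\mathcal V\phi)_s^*\,\Gamma\,(\mathcal V\phi)_s .$$

The matrix $J_d$ represents $\phi\mapsto\phi_d$. An imaginary part of $\phi$ only increases $Q_\gamma$. So for real $x$ and $0\le\gamma<\infty$,

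$$x'V_d(\gamma)x=\sup_{\phi\in\mathcal H}\{2x'\phi_d-Q_\gamma(\phi)\}.\tag{B.2}$$

In particular $V_d(0)=\operatorname{diag}(v_{j,d}I_{K_j})$. We set $V_d(\infty)=0$.

**Lemma 6.** *Let $q\to\infty$ along with deterministic $B$ and $\beta$ such that $B'B\to\Gamma$ and $\beta\to1/\gamma$, where $0<\gamma\le\infty$. Then*

$$\limsup x'V^{(q)}(B,\beta)x\le x'V_d(\gamma)x .$$

*For $B=0$ the same holds with $V_d(0)$ on the right.*

*Proof.* By Lemma 5, $x'V^{(q)}x$ is the maximum of

$$2x'f_d-\|f\|^2-q\sum_{s<q}\|(\mathcal Uf)_s\|^2-\frac1{\beta+q^{-1}}\sum_{s<q}\|B(\mathcal Vf-\Theta\,\mathcal Uf)_s\|^2 .$$

The maximizers and both penalties are bounded. Take a subsequence that attains the upper limit and along which the maximizers converge coordinatewise to some $\phi\in\ell^2$. The first penalty forces $\mathcal U\phi=0$.

If $\gamma<\infty$, Fatou's lemma bounds the limit by $2x'\phi_d-Q_\gamma(\phi)$, and (B.2) applies. If $B=0$ the same holds with $Q_0$. If $\gamma=\infty$, the second penalty forces $\mathcal V\phi=0$. By Lemma 4, $\dot\psi_j(a)\ne0$ for all $a\in Z_j$, so $\mathcal V$ is injective on $\mathcal H$. Then $\phi=0$ and the limit is zero. □

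## Appendix C Main Theorems

Let $H$ map the factors to the common part of the sample, so that

$$(Hf)_{T-s}=\sqrt N\sum_n\lambda\big(1-(s+n)/T\big)D_nf_{s+n},\qquad0\le s<T.\tag{C.1}$$

The oracle is the conditional expectation, so

$$R^*_{j,d}=N^{-1}\operatorname{tr}\big[\Lambda_j(1-d/T)'\Lambda_j(1-d/T)\operatorname{Var}(F_{j,T-d}\mid X_1,\dots,X_T)\big].\tag{C.2}$$

**Proof of Theorem 1.** Let $\mathcal T$ map a square-summable sequence $(b_n)$ in $\mathbb R^N$ to $(\sum_n\psi_{j,n}b_{s+n})_{0\le s<T}$. It has full row rank, and E2 reads $\Omega\succeq\underline\sigma^2\mathcal T\mathcal T'$. Hence $\mathcal T'\Omega^{-1}\mathcal T\preceq\underline\sigma^{-2}I$.

Take $\phi\in\mathcal H_j$ and a unit vector $x\in\mathbb R^{K_j}$. Let $f_n$ equal $\phi_nx$ in block $j$ and zero elsewhere. Since $\phi$ is hidden, $Hf=\mathcal Tb$ with

$$b_n=\big(\Lambda_j(1-n/T)-\Lambda_j(1)\big)x\,\phi_n .$$

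The space $\mathcal H_j$ is finite-dimensional and its elements decay geometrically. So $\sum_nn^2\phi_n^2\le c_j\|\phi\|^2$ for a constant $c_j$, and L1 gives

$$(Hf)'\Omega^{-1}Hf\le\kappa\|\phi\|^2,\qquad\kappa=\frac{c_j\ell^2N}{\underline\sigma^2T^2}.$$

By Lemma 5, the conditional variance of $x'F_{j,T-d}$ is at least

$$\sup_{\phi\in\mathcal H_j}\{2\phi_d-(1+\kappa)\|\phi\|^2\}=\frac{v_{j,d}}{1+\kappa}.$$

With (C.2), this proves the bound.

The $v_{j,d}$ are the diagonal entries of a projection of rank $|Z_j|$, which gives their sum. If $a\in Z_j$, then $a^d\ne0$ shows that $v_{j,d}>0$. Since $n_h\le p-1$, the set $Z_j$ is nonempty for $p\ge2$ and $j\le-2$.

Finally, identify $\ell^2(\mathbb N_0)$ with the Hardy space $H^2$. The orthogonal complement of $\mathcal H_j$ consists of the functions vanishing on $Z_j$. It equals $\mathcal BH^2$, where $\mathcal B$ is the Blaschke product with these zeros. The projection of $1$ on it is $\overline{\mathcal B(0)}\mathcal B$. Hence $v_{j,0}=1-\prod_{a\in Z_j}|a|^2$, and Lemma 4 concludes. □

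**Proof of Theorem 2.** In Lemma 3, $F^\circ$ applies $\Phi_{0,0}$ to the observations (4.1) with their noise removed. Removing independent noise from the input of a linear estimator lowers its error covariance. So $\operatorname{Var}(F^\circ-F_{T-d})\preceq V^{(q)}(0,0)$.

By L1, $C_{j,T-d}/\sqrt N-\lambda_{0,j}F_{j,T-d}\to0$ in $L^2$. Lemmas 3 and 6 now give $\limsup R_{j,d}(\bar C_j)\le v_{j,d}\operatorname{tr}\Sigma_j$. Theorem 1 gives the matching lower bound when $N/T^2\to0$. □

**Proof of Theorem 3.** *Upper bound.* Given $W$, the vector $(\eta_s)_{s<q}$ has covariance $\beta_TI$, with $\beta_T=\sigma^2T^2/N\to1/\gamma$. It is independent of the factors involved in (4.1) and of $F_{T-d}$. Its covariance is below that of the noise in (4.1), so

$$\mathrm E\big[(F^\circ-F_{T-d})(F^\circ-F_{T-d})'\mid W\big]\preceq V^{(q)}(B_1,\beta_T)\preceq I.\tag{C.3}$$

By Lemma 1, $B_1'B_1$ lies in a shrinking deterministic neighbourhood of $\Gamma$ with probability tending to one. Lemma 6 holds for every deterministic sequence, hence uniformly on these neighbourhoods. Taking expectations in (C.3) and using Lemma 3,

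$$\limsup R_{j,d}(\hat C_j)\le\operatorname{tr}\big(\Sigma_j[V_d(\gamma)]_{jj}\big).$$

*Lower bound.* Fix $\phi\in\mathcal H$ and a finitely supported sequence $\chi$. Test Lemma 5 with $f=\phi+\chi/T$. Since $\mathcal U\phi=0$, we have $\sum_n(s+n)D_n\phi_{s+n}=(\mathcal V\phi)_s$. By (C.1), L2 and the geometric decay of $\phi$,

$$\frac T{\sqrt N}(Hf)_{T-s}=\lambda_0(\mathcal U\chi)_s+\lambda_1(\mathcal V\phi)_s+\rho_s,\qquad\sum_s\|\rho_s\|^2=O(T^{-2}).$$

Therefore

$$\liminf\operatorname{Var}(x'F_{T-d}\mid X_1,\dots,X_T)\ge2x'\phi_d-\|\phi\|^2-\gamma\sum_{s\ge0}\begin{pmatrix}(\mathcal U\chi)_s\\(\mathcal V\phi)_s\end{pmatrix}'G\begin{pmatrix}(\mathcal U\chi)_s\\(\mathcal V\phi)_s\end{pmatrix}.$$

The adjoint of $\mathcal U$ multiplies power series by nonzero polynomials, so it is injective. The sequences $\mathcal U\chi$ are thus dense in $\ell^2$. Since $\Gamma$ is the Schur complement of $\Sigma$ in $G$, the infimum of the last sum over $\chi$ is $\sum_s(\mathcal V\phi)_s'\Gamma(\mathcal V\phi)_s$.

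Taking the supremum over $\phi$ gives $x'V_d(\gamma)x$ by (B.2). Equation (C.2) concludes. □

**Proof of Theorem 4.** By E1 and E2, $\underline\sigma^2T^2/N\le\beta_T\le\bar\sigma^2T^2/N$, so $\beta_T\to0$. Given $W$, the covariance of $(\eta_s)_{s<q}$ is at most $(\bar\sigma^2/\underline\sigma^2)\beta_TI$. The left side of (C.3) is therefore at most $(\bar\sigma^2/\underline\sigma^2)V^{(q)}(B_1,\beta_T)$. The preceding upper bound argument, with $\gamma=\infty$, gives $R_{j,d}(\hat C_j)\to0$.

Conversely, if $N/T^2$ is bounded along a subsequence and $Z_j\ne\emptyset$, Theorem 1 keeps $R^*_{j,d}$ away from zero along it. □

**Proof of Theorem 5.** Here $K=|\mathcal J|$. Let $f_n\in\mathbb R^K$, $n\in\mathbb Z$, now correspond to $F_{k_T-n}$. Define

$$\omega_{l,s}(f)=\sum_{j,n}(s+n)^l\psi_{j,n}f_{j,s+n},\qquad\mathcal G=\{f\in\ell^2:\omega_{l,s}(f)=0\text{ for all }s\in\mathbb Z,\ 0\le l\le r\}.$$

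For fixed $s$,

$$N^{-1/2}(Hf)_{k_T-s}=\sum_{l=0}^rT^{-l}\mu_l\,\omega_{l,s}(f)+O(T^{-r-1}\|f\|).\tag{C.4}$$

By the binomial theorem, replacing $(s+n)^l$ by $n^l$ does not change $\mathcal G$. In the Fourier domain, $\mathcal G$ is therefore the kernel of multiplication by the $(r+1)\times K$ matrix

$$\mathcal W(w)=\Big(\sum_nn^l\psi_{j,n}w^n\Big)_{l,j},\qquad|w|=1 .$$

Consider a maximal minor formed from the first rows. Its leading coefficient is a Vandermonde determinant in distinct $L_j$, times a product of the $\psi_{j,L_j}$. So $\mathcal W$ has full rank almost everywhere. The projection $\mathcal P(w)$ on its kernel then has trace $\max(K-r-1,0)$.

Finitely supported sequences are dense in $\mathcal G$. This is trivial if $r+1\ge K$, since then $\mathcal G=\{0\}$. Otherwise put $\Delta=\det\mathcal W\mathcal W^*$. The columns of $\Delta\mathcal P$ are Laurent polynomials with real coefficients, so they and their shifts are finitely supported elements of $\mathcal G$. If $f\in\mathcal G$ is orthogonal to all of them, its transform satisfies $\Delta\hat f=\Delta\mathcal P\hat f=0$, and so $f=0$.

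We claim that

$$\operatorname{Var}(x'F_{k_T}\mid X_1,\dots,X_T)\to\sup_{f\in\mathcal G}\{2x'f_0-\|f\|^2\}.\tag{C.5}$$

For finitely supported $f\in\mathcal G$, (C.4) gives $\|Hf\|^2=O(NT^{-2r-2})\to0$. Lemma 5 and density give the lower bound.

For the upper bound, the maximizers in Lemma 5 have $\|f\|$ and $\|Hf\|$ bounded. Since $N^{-1/2}=o(T^{-r})$, (C.4) and the condition on the Gram matrix force $\omega_{l,s}(f)\to0$ for every $s$ and every $l\le r$. Coordinatewise subsequential limits thus lie in $\mathcal G$, and Fatou's lemma proves (C.5).

The right side of (C.5) is the average of $x'\mathcal P(w)x$ over the unit circle. Summing over the coordinate vectors $x$ gives $\max(K-r-1,0)$. □
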